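\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\dose}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A M\"untz--Sz\'asz theorem for dose control of a monoenergetic kinetic equation}
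\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which doses can be approximated by external beams for a stationary, monoenergetic
kinetic equation in a homogeneous three-dimensional Lipschitz body with connected exterior. Let
$\mu_\ell$ be the eigenvalues of the rotation-invariant collision operator. Under a mild
nondegeneracy assumption on them, the doses of signed beams are dense in $L^2$ if and only if
$\sum_{\ell\ge1}1/\mu_\ell=\infty$. When the series converges, as it does for Fokker--Planck
scattering, all doses and their limits are real analytic, and every ball contains isotropic sources
that are invisible from outside. For Fokker--Planck scattering of strength $\epsilon\le1$, the least
error in approximating the indicator of an interior Lipschitz region has exact order
$\epsilon^{1/2}$. The lower bound persists for Boltzmann operators whose first
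$\ell_*\gg1/\epsilon$ eigenvalues grow at the Fokker--Planck rate, unless the solution is
exponentially large in $\ell_*$.
\end{abstract}

\maketitle

\section{Introduction}

Radiotherapy planning is an optimal control problem with a kinetic equation as its constraint. One
chooses a source of particles so that the deposited dose is close to a prescription, typically the
indicator of a tumour, and adds a small multiple $\alpha$ of the cost of the source. This formulation
has been developed for Boltzmann transport, its moment closures and proton transport
\cite{FHS,BFH,TK,KPP}.

Pim, Pryer and Trenam \cite{PPT} study such a problem for the Kolmogorov equation, as a prototype of
charged particle transport. Their control is distributed over phase space, and in their experiments
the state approaches the target as $\alpha$ decreases, more readily when the diffusion is small. An
external beam, by contrast, acts only on the inflow boundary, and the quantity prescribed is an
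angular average. What happens as $\alpha\to0$ then depends on which doses beams can produce at all, a
question discussed in \cite[\S8.1]{TK}.

By duality, the doses are dense exactly when an isotropic source is determined by the radiation
leaving the body. For bounded collision operators with variable coefficients, this uniqueness is
known when the anisotropic part of the scattering is small \cite{BT}, for generic coefficients
\cite{SU}, and in the plane for kernels that are polynomial in the angle \cite{FST}. It fails in the
diffusion approximation \cite{WLJ}. Boundary control of the full solution, again for bounded
collision operators, is treated in \cite{Ac,BJ}.

Charged particles, however, scatter through very small angles, and are modelled by the
Laplace--Beltrami operator $\Delta_\omega$ or its fractional powers \cite{BP}. There is then no
unscattered component from which to perturb. Forward-peaked scattering is known to degrade the
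stability of inverse transport problems \cite{CLW,Inst}, but this does not decide density: the heat
semigroup is strongly smoothing and has dense range. Since a beam depends on four variables and a dose
on three, one might expect density to survive.

We show that it does not, and we identify exactly where it is lost. Consider
\[
  \omega\cdot\nabla u+\cL u=0\quad\text{in }X\times\Sp ,
\]
where $X\subset\R^3$ is a bounded Lipschitz domain with connected exterior, and $\cL$ multiplies
spherical harmonics of degree $\ell$ by a constant $\mu_\ell\ge0$. For $\ell\ge1$ we assume that the
$\mu_\ell$ are bounded away from zero and that consecutive values are comparable. Theorem
\ref{thm:main} states that
\[
  \text{the doses of signed beams are dense in }L^2(X)
  \quad\Longleftrightarrow\quad
  \sum_{\ell\ge1}\frac1{\mu_\ell}=\infty .
\]
For $\cL=\epsilon(-\Delta_\omega)^s$ this means $s\le1/2$. When the series converges we describe the
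closure of the doses explicitly. It consists of real analytic functions, and uniqueness in the inverse
source problem fails in every ball.

We then measure what is lost. For $\cL=-\epsilon\Delta_\omega$ with $\epsilon\le1$, Theorem
\ref{thm:resolution} shows that beams resolve interior targets up to frequencies of order
$1/\epsilon$ and no further, whatever their intensity. The least error for the indicator of an
interior Lipschitz region has exact order $\epsilon^{1/2}$. Theorem \ref{thm:robust} gives a
corresponding lower bound when only the first $\ell_*\gg1/\epsilon$ eigenvalues grow at this rate,
with a remainder $e^{-\ell_*}\|u\|$. It therefore applies to forward-peaked Boltzmann kernels.

Several ingredients are classical. Exponential solutions and the tridiagonal matrix that generates
them are standard in transport theory \cite{CZ,Ma}. Our dichotomy is a kinetic counterpart of the
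M\"untz--Sz\'asz theorem and of the analyticity theorem of Clarkson, Erd\H os and Schwartz; see
\cite[Chapter 4]{BE}. The Blaschke product estimate follows the idea of Newman's M\"untz--Jackson
theorem \cite{Ne}. We also use multipliers of the type familiar from parabolic control \cite{FR} and
a Laplace representation from \cite{HW}. To our knowledge, the criterion, the analyticity of the dose
and the resolution limit are new.

Energy loss is not included in any of our results. The approximation statements use beams of both
signs. The obstructions apply to all beams, in particular nonnegative ones, and need the medium to be
homogeneous only locally.

The problem is formulated in \S\ref{sec:setup}. In \S\ref{sec:invisible} we characterise the
invisible sources, and in \S\ref{sec:OC} we deduce the description of the reachable doses. The
quantitative results are proved in \S\ref{sec:resolution}, and \S\ref{sec:examples} applies them to
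specific collision operators.

\section{Notation and problem setup}\label{sec:setup}

The measure $d\omega$ on $\Sp$ has total mass one, and $\|\cdot\|$ is the $L^2$ norm over the domain
of the function concerned. Functions may be complex valued, but targets $\cD$ are real. Elements of
$L^2(X)$ are extended by zero, and $\phi$ \emph{annihilates} $\rho$ if $\int_X\phi\rho\,dx=0$. We
write $\hat\phi(\xi)=\int e^{-ix\cdot\xi}\phi\,dx$, $\zeta\cdot\zeta=\sum_j\zeta_j^2$ for
$\zeta\in\C^3$, and $\sinc y=(\sin y)/y$. A Fourier multiplier has \emph{range $r$} if its
convolution kernel is supported in $\{|x|\le r\}$.

\begin{assumption}[The medium]\label{ass}
Throughout, $X\subset\R^3$ is a bounded Lipschitz domain and $\R^3\setminus\bar X$ is connected. The
self-adjoint operator $\cL$ on $L^2(\Sp)$ equals $\mu_\ell$ on spherical harmonics of degree $\ell$,
where
\[
  \mu_0\ge0,\qquad \underline\mu:=\inf_{\ell\ge1}\mu_\ell>0,\qquad
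  \sup_{\ell\ge1}\Big(\frac{\mu_{\ell+1}}{\mu_\ell}+\frac{\mu_\ell}{\mu_{\ell+1}}\Big)<\infty .
\]
\end{assumption}

We call $\cL$ \emph{summable} if $\sum_{\ell\ge1}1/\mu_\ell<\infty$. Set
\[
  \cK:=\omega\cdot\nabla+\cL,\qquad \cK^*:=-\omega\cdot\nabla+\cL,\qquad
  \dose u:=\int_{\Sp}u\,d\omega .
\]
Equations are understood weakly. The test functions are finite sums of spherical harmonics with
coefficients that are smooth and compactly supported in $x$.

A \emph{fluence} is any $u\in L^2(X\times\Sp)$ with $\cK u=0$ in $X\times\Sp$, and $\dose u$ is its
\emph{dose}. A fluence is \emph{regular} if $u\in C^1(\bar X;\dom\cL)$. With $n$ the outward normal,
let $\Gamma^\pm:=\{(x,\omega)\in\partial X\times\Sp:\pm\omega\cdot n>0\}$, and let
$\|\cdot\|_{\Gamma^\pm}$ be the $L^2$ norms with weight $|\omega\cdot n|$. The \emph{beam} of a
regular fluence is $g:=u|_{\Gamma^-}$.

Given $\cD\in L^2(X)$ and $\alpha>0$, the control problem is to minimise
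\[
  E_\alpha(u):=\frac12\|\dose u-\cD\|^2+\frac\alpha2\|g\|_{\Gamma^-}^2
\]
over regular fluences. We let $\cR\subset L^2(X)$ be the closure of their doses. It will turn out that
$\cR$ contains the dose of every fluence, so nothing is gained by admitting rougher beams.

A source $\phi\in L^2(X)$ is \emph{invisible} if some $z\in L^2(\R^3\times\Sp)$ vanishes outside
$\bar X$ and satisfies $\cK^*z=\phi$ in all of $\R^3\times\Sp$. Then $z(x,-\omega)$ solves the
forward equation with source $\phi$, and no radiation enters or leaves the body.

\begin{remark}[Relation to the Kolmogorov equation]
For $\cL=-\epsilon\Delta_\omega$ we obtain the charged particle model of \cite[\S2]{PPT} without the
time and energy variables. If $u$ depends only on $x=x_1$ and $v=\omega_1$, the equation becomes
$vu_x-\epsilon((1-v^2)u_v)_v=0$.
\end{remark}

The beam determines a regular fluence, even without absorption. The proof uses the usual multiplier of
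$L^2$ hypocoercivity \cite{DMS}.

\begin{lemma}[Continuous dependence on the beam]\label{lem:beam}
Every regular fluence satisfies
\[
  \|u\|\le C_X\big(1+(1+\mu_1)\underline\mu^{-1/2}\big)\|g\|_{\Gamma^-}.
\]
\end{lemma}

\begin{proof}
We may take $u$ real. Testing with $u$ gives
$2\iint u\cL u+\|u\|_{\Gamma^+}^2=\|g\|_{\Gamma^-}^2$. Hence $\|u\|_{\Gamma^+}\le\|g\|_{\Gamma^-}$ and
$\|u-\dose u\|\le\underline\mu^{-1/2}\|g\|_{\Gamma^-}$.

Let $\Phi$ be the Newtonian potential with $\Delta\Phi=\dose u$, so that
$\|\Phi\|_{H^2(X)}\le C_X\|\dose u\|$. Multiply the equation by $\omega\cdot\nabla\Phi$, which has
degree one in $\omega$, and integrate by parts. This gives
\[
  \frac13\|\dose u\|^2=\int_{\partial X}\int_{\Sp}u\,(\omega\cdot\nabla\Phi)\,\omega\cdot n
  +\int_X\int_{\Sp}(u-\dose u)\big(\mu_1\,\omega\cdot\nabla\Phi-(\omega\cdot\nabla)^2\Phi\big).
\]
The trace inequality and the previous bounds complete the proof.
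\end{proof}

\begin{lemma}[Green's identity]\label{lem:green}
Suppose that $z$ and $\cK^*z$ belong to $L^2(\R^3\times\Sp)$ and that $z$ vanishes outside $\bar X$.
Then $\int_X\int_{\Sp}u\,\cK^*z=0$ for every fluence $u$.
\end{lemma}

\begin{proof}
For $\eta\in C_c^\infty(\R^3)$ we have $\cK^*(\eta z)=\eta\cK^*z-(\omega\cdot\nabla\eta)z\in L^2$.
Since $X$ is Lipschitz, a partition of unity reduces us to the case where arbitrarily small
translations move the support of $z$ into $X$. Translation and mollification in $x$ commute with
$\cK^*$, so by approximation we may assume that $z,\cK^*z\in C_c^\infty(X;L^2(\Sp))$. Then
$\cL z\in L^2$ as well. The partial sums $z_N$ of the spherical harmonic expansion of $z$ are test
functions, and $\cK^*z_N\to\cK^*z$ in $L^2$.
\end{proof}

\section{Invisible sources for the kinetic equation}\label{sec:invisible}

An invisible source generates a compactly supported solution in the whole space. We therefore begin by
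solving the whole-space problem with an isotropic source.

\subsection{The whole-space problem}

Let $Y_\ell=\sqrt{2\ell+1}\,P_\ell$ be the normalised Legendre polynomials. They satisfy
$tY_\ell=a_{\ell+1}Y_{\ell+1}+a_\ell Y_{\ell-1}$, where $a_0=0$ and
$a_\ell=\ell/\sqrt{4\ell^2-1}\in(\frac12,1)$ for $\ell\ge1$. On the space of square summable
sequences, with basis $e_1,e_2,\dots$, define the bounded Jacobi matrix $J$ whose only nonzero entries
are
\[
  J_{\ell,\ell+1}=J_{\ell+1,\ell}=b_\ell:=\frac{a_{\ell+1}}{\sqrt{\mu_\ell\mu_{\ell+1}}},\qquad
  \ell\ge1 .
\]
Its trace norm lies between $\sum_\ell(Je_\ell,e_{\ell+1})=\sum_\ell b_\ell$ and
$2\sum_\ell b_\ell$. By Assumption \ref{ass},
\begin{equation}\label{eq:trace}
  J\text{ is trace class}\quad\Longleftrightarrow\quad\cL\text{ is summable}.
\end{equation}

The vector $e_1$ is cyclic. Let $\nu$ be its spectral measure, so that $J$ is unitarily equivalent to
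multiplication by $\tau$ on $L^2(d\nu(\tau))$. The measure $\nu$ is even because the diagonal of $J$
vanishes. Its orthonormal polynomials $Q_j$ have the parity of $j$ and satisfy $e_{j+1}=Q_j(J)e_1$.
Define
\begin{equation}\label{eq:h}
  h(s):=\mu_0+\frac{s}{3\mu_1}\int\frac{d\nu(\tau)}{1+\tau^2s},\qquad
  d\nu_\ell:=\frac{\tau^{\ell-1}Q_{\ell-1}(\tau)}{\sqrt{3\mu_1\mu_\ell}}\,d\nu\quad(\ell\ge1).
\end{equation}

\begin{lemma}[The symbol]\label{lem:symbol}
Let $\xi=k\theta$ with $k>0$ and $\theta\in\Sp$, and set
\begin{equation}\label{eq:psi}
  \psi_0:=\frac1{h(k^2)},\qquad
  \psi_\ell:=\frac{(-ik)^\ell}{h(k^2)}\int\frac{d\nu_\ell(\tau)}{1+\tau^2k^2}\quad(\ell\ge1).
\end{equation}
Then $\psi(\xi):=\sum_\ell\psi_\ell Y_\ell(\theta\cdot\omega)$ belongs to $\dom\cL$ and solves
$(i\xi\cdot\omega+\cL)\psi(\xi)=1$. Moreover $\|\psi(\xi)\|\le C(1+k^{-2})$, and
\begin{equation}\label{eq:decay}
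  k|\psi_\ell|\le\frac{\sqrt3\,k^{\ell-1}}{\mu_2\cdots\mu_\ell}\qquad(\ell\ge2).
\end{equation}
\end{lemma}

\begin{proof}
The equation is the recurrence
\begin{equation}\label{eq:rec}
  \mu_\ell\psi_\ell+ik(a_\ell\psi_{\ell-1}+a_{\ell+1}\psi_{\ell+1})=
  \begin{cases}1,&\ell=0,\\0,&\ell\ge1.\end{cases}
\end{equation}
Let $y=(1+ikJ)^{-1}e_1$. The polynomial $Q_{\ell-1}$ is orthogonal to those of lower degree, and
$\tau^{\ell-1}Q_{\ell-1}$ is even. Hence
\[
  y_\ell=\int\frac{Q_{\ell-1}\,d\nu}{1+ik\tau}
  =\int\frac{(-ik\tau)^{\ell-1}Q_{\ell-1}\,d\nu}{1+ik\tau}
  =(-ik)^{\ell-1}\int\frac{\tau^{\ell-1}Q_{\ell-1}\,d\nu}{1+\tau^2k^2}.
\]
Thus $\psi_\ell=-ik(3\mu_1\mu_\ell)^{-1/2}y_\ell\psi_0$ for $\ell\ge1$. As $a_1^2=1/3$, the equations
\eqref{eq:rec} with $\ell\ge1$ reduce to $(1+ikJ)y=e_1$, and the one with $\ell=0$ reduces to
$h(k^2)\psi_0=1$. The sequence $(\psi_\ell)$ is square summable, and by \eqref{eq:rec} so is
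$(\mu_\ell\psi_\ell)$.

Pairing the equation with $\psi$ and taking real parts gives
$\sum_\ell\mu_\ell|\psi_\ell|^2=1/h(k^2)$. Since $h(k^2)\ge c\min\{1,k^2\}$, the bound on $\|\psi\|$
follows. Pairing only the equations of index at least $\ell\ge1$ gives
\[
  \sum_{j\ge\ell}\mu_j|\psi_j|^2=-\Re\big(ika_\ell\psi_{\ell-1}\bar\psi_\ell\big),
\]
so $|\psi_\ell|\le k|\psi_{\ell-1}|/\mu_\ell$. Finally $ika_1\psi_1=1-\mu_0\psi_0\in[0,1]$, and
\eqref{eq:decay} follows by induction.
\end{proof}

For compactly supported $f\in L^2(\R^3)$, define $u_f$, $z_f$ and $Gf$ by
\[
  \hat u_f=\hat f\,\psi(\xi),\qquad \hat z_f=\hat f\,\psi(-\xi),\qquad
  \widehat{Gf}=\hat f/h(|\xi|^2).
\]
These transforms lie in $L^1+L^2$, so the three functions are locally square integrable. They satisfy
$\cK u_f=f$, $\cK^*z_f=f$ and $\dose{u_f}=\dose{z_f}=Gf$. If $f\in C_c^\infty(\R^3\setminus\bar X)$,
then $u_f$ restricts to a regular fluence, because $\|\cL\psi\|\le1+k\|\psi\|$.

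\begin{lemma}[Zeros and poles]\label{lem:zeros}
Let $\cL$ be summable, and let $\tau_1>\tau_2>\dots$ be the positive eigenvalues of $J$. Then $h$ is
meromorphic on $\C$, with poles $-\tau_n^{-2}$ and zeros $-\lambda_n^2$ satisfying
\begin{equation}\label{eq:interlace}
  0\le\lambda_0<\tau_1^{-1}<\lambda_1<\tau_2^{-1}<\lambda_2<\dots,\qquad
  \sum_{n\ge1}\lambda_n^{-1}<\infty .
\end{equation}
There are constants $c_\infty,c_n\ge0$ such that
\begin{equation}\label{eq:stieltjes}
  \frac1{h(s)}=c_\infty+\sum_{n\ge0}\frac{c_n}{s+\lambda_n^2}\qquad(s>0).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:trace}, $\nu$ consists of atoms at $\pm\tau_n$ and possibly at $0$, with
$\sum\tau_n<\infty$. There are infinitely many atoms because $L^2(d\nu)$ has infinite dimension. From
\eqref{eq:h},
\[
  \Im h(s)=\frac{\Im s}{3\mu_1}\int\frac{d\nu}{|1+\tau^2s|^2},\qquad
  h'(s)=\frac1{3\mu_1}\int\frac{d\nu}{(1+\tau^2s)^2}.
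\]
So the zeros of $h$ are real, and $h$ increases from $-\infty$ to $+\infty$ between consecutive poles.
Together with $h(0)\ge0$, this gives \eqref{eq:interlace}.

The function $1/h$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$, and it maps the
upper half-plane to the lower one. Any such function equals
$c_\infty+\int_{[0,\infty)}(s+t)^{-1}d\varrho(t)$ with $c_\infty\ge0$ and $\varrho$ a positive measure
\cite[Corollary 7.4]{SSV}. By Stieltjes inversion, $\varrho$ is carried by the points $\lambda_n^2$.
\end{proof}

For $\lambda\ge0$ let $V_\lambda:=\{\zeta\in\C^3:\zeta\cdot\zeta=-\lambda^2\}$. In the summable case we
put
\[
  V:=\bigcup_{n\ge0}V_{\lambda_n}.
\]

\subsection{Compactly supported solutions}

The series $\sum1/\mu_\ell$ enters through the Blaschke condition.

\begin{lemma}[Necessary conditions]\label{lem:necessary}
Let $0\ne\phi\in L^2(X)$, and suppose that $\chi:=G\phi$ has compact support. Then $\cL$ is summable,
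$\hat\phi=0$ on $V$, and $\hat\chi=0$ on each $V_{1/\tau_n}$.
\end{lemma}

\begin{proof}
Both $\hat\phi$ and $\hat\chi$ are entire. Choose $\theta\in\Sp$ so that $f(k):=\hat\chi(k\theta)$ is
not identically zero. The identity $\hat\phi(k\theta)=h(k^2)f(k)$ holds for real $k$, and therefore on
the connected open set $\C\setminus\{i/\tau:0\ne\tau\in\supp\nu\}$. With $w=i/k$, the evenness of
$\nu$ gives
\[
  h(k^2)=\mu_0+\frac{k^2w}{3\mu_1}\int\frac{d\nu(\tau)}{w-\tau}.
\]
Thus the Cauchy transform of $\nu$ extends meromorphically to $\C\setminus\{0\}$, with poles only
where $f(i/w)=0$. By Stieltjes inversion, $\nu$ is purely atomic, and $f(i/\tau)=0$ at each positive
atom $\tau$.

If $\supp\chi\subset\{|x|\le r\}$, then $e^{irk}f(k)$ is bounded in the upper half-plane. Its zeros
satisfy the Blaschke condition, so the sum of $\tau/(1+\tau^2)$ over the positive atoms is finite.
Since $\tau\le\|J\|$, the matrix $J$ is trace class, and $\cL$ is summable by \eqref{eq:trace}.

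The identity $\hat\phi(\zeta)=h(\zeta\cdot\zeta)\hat\chi(\zeta)$ now extends to the connected open set
$\C^3\setminus\bigcup_nV_{1/\tau_n}$. Evaluating it at the zeros of $h$, and approaching the poles,
gives the remaining claims.
\end{proof}

Conversely, these scalar conditions force every angular moment of $z_\phi$ to vanish outside the body.

\begin{lemma}[Sufficient conditions]\label{lem:sufficient}
Let $\cL$ be summable, and let $\phi\in L^2(X)$ satisfy $\hat\phi=0$ on $V$. Then $z_\phi$ vanishes
outside $\bar X$, so $\phi$ is invisible.
\end{lemma}

\begin{proof}
We first note that, for $f\in L^2(X)$ and $\lambda\ge0$,
\begin{equation}\label{eq:division}
  \hat f=0\text{ on }V_\lambda\quad\Longrightarrow\quad
  \supp\,(\lambda^2-\Delta)^{-1}f\subset\bar X .
\end{equation}
Indeed, $\hat f(\zeta)/(\zeta\cdot\zeta+\lambda^2)$ is holomorphic for $\zeta\ne0$, where the
denominator has nonzero gradient, and hence entire by Hartogs' theorem. If the transform of a compactly
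supported distribution is divided by a polynomial and the quotient is entire, then the quotient is
again such a transform \cite[Theorem 7.3.2]{Ho}. So $(\lambda^2-\Delta)^{-1}f$ has compact support. It
is real analytic on the connected set $\R^3\setminus\bar X$, and therefore vanishes there.

Multiply \eqref{eq:stieltjes}, with $s=|\xi|^2$, by $\hat\phi$. The series converges in $L^1+L^2$ by
dominated convergence. By \eqref{eq:division}, $\chi=G\phi$ is supported in $\bar X$, and so
$\chi\in L^2(X)$. Lemma \ref{lem:necessary} and \eqref{eq:division} then show that
$(1-\tau^2\Delta)^{-1}\chi$ is supported in $\bar X$ for every atom $\tau$ of $\nu$. The same is true
of the $L^2$-convergent sum
\[
  \chi_\ell:=\int(1-\tau^2\Delta)^{-1}\chi\,d\nu_\ell(\tau).
\]

By \eqref{eq:psi}, the component of $z_\phi$ of degree $\ell\ge1$ has Fourier transform
$i^\ell|\xi|^\ell Y_\ell(\omega\cdot\xi/|\xi|)\,\hat\chi_\ell(\xi)$. The factor multiplying
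$\hat\chi_\ell$ is a polynomial in $\xi$, so this component is supported in $\bar X$. The component of
degree zero is $\chi$.
\end{proof}

\begin{proposition}[Characterisation of invisible sources]\label{prop:dual}
For $0\ne\phi\in L^2(X)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\phi$ annihilates the dose of every regular fluence;
\item[(b)] $\cL$ is summable and $\hat\phi=0$ on $V$;
\item[(c)] $\phi$ is invisible;
\item[(d)] $\phi$ annihilates the dose of every fluence.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (a), we have $\int f\,G\phi=\int\phi\,Gf=0$ for all $f\in C_c^\infty(\R^3\setminus\bar X)$. So
$G\phi$ has compact support, and Lemma \ref{lem:necessary} gives (b). Lemma \ref{lem:sufficient} shows
that (b) implies (c), and Lemma \ref{lem:green} that (c) implies (d). Finally, (d) contains (a).
\end{proof}

\section{Optimal control}\label{sec:OC}

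Proposition \ref{prop:dual} identifies $\cR$ by duality. To estimate its elements we construct
multipliers of short range that reproduce every dose and suppress high frequencies.

\subsection{Reproducing multipliers}

Let $\cL$ be summable. Given integers $N\ge1$ and $q\ge2N$, and a number $r>0$, define an entire
function $F$ and a length $\beta$ by
\begin{equation}\label{eq:F}
  F(k^2):=\sinc^q(rk)\prod_{0\le n<N}(k^2+\lambda_n^2)
  \prod_{n\ge N}\Big(1+\frac{k^2}{\lambda_n^2}\Big)\sinc^2\Big(\frac{2k}{\lambda_n}\Big),
  \qquad \beta:=rq+\sum_{n\ge N}\frac4{\lambda_n}.
\end{equation}
For real $y$ we have $(1+y^2/4)\sinc^2y\le1$. This is clear if $|y|\ge\pi$. Otherwise it follows from
$\sinc y\le\cos(y/2)$ and $|y/2|\le|\tan(y/2)|$. Consequently
\begin{equation}\label{eq:Fbound}
  |F(k^2)|\le\min\{1,(rk)^{-q}\}\prod_{0\le n<N}(k^2+\lambda_n^2)\qquad(k>0).
\end{equation}

\begin{lemma}[Reproducing multipliers]\label{lem:filter}
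Let $s_*\ge0$ with $F(s_*)\ne0$. There is an entire function $m$, real on $\R$, such that
$m(-\lambda_n^2)=1$ for all $n$, the multiplier $m(|\xi|^2)$ has range $\beta$, and
\begin{equation}\label{eq:m}
  |m(s)|\le\Big|\frac{F(s)}{F(s_*)}\Big|\quad(\Re s\ge s_*),\qquad
  |1-m(s)|\le\Big|\frac{F(s)}{F(s_*)}\Big|\quad(\Re s\le s_*).
\end{equation}
\end{lemma}

\begin{proof}
The zeros $s_j$ of $F$, repeated according to multiplicity, are real. Put $d_j=s_*-s_j$ and
$d=\min_j|d_j|>0$. Euler's product for $\sinc$ and \eqref{eq:interlace} give $\sum1/|d_j|<\infty$ and
\[
  P(t):=\frac{F(s_*+t)}{F(s_*)}=\prod_j\Big(1+\frac t{d_j}\Big).
\]
We represent $1/P$ as a Laplace transform, as in \cite{HW}. Let $W=\sum_jW_j/d_j$, where the $W_j$ are
independent exponential random variables of mean one. For $0\le c<d$ we have
$\mathbb E\exp(c\sum_jW_j/|d_j|)=\prod_j(1-c/|d_j|)^{-1}<\infty$. Hence
$\mathbb E\,e^{-tW}=1/P(t)$ for $|\Re t|<d$. The two formulae
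\[
  m(s_*+t):=
  \begin{cases}
    P(t)\,\mathbb E\big[e^{-tW}\mathbf 1_{W>0}\big],&\Re t>-d,\\[2pt]
    1-P(t)\,\mathbb E\big[e^{-tW}\mathbf 1_{W\le0}\big],&\Re t<d,
  \end{cases}
\]
therefore agree on their overlap and define an entire function. The first expectation has modulus at
most one for $\Re t\ge0$, and the second for $\Re t\le0$. This proves \eqref{eq:m}, which gives
$m(-\lambda_n^2)=1$.

By \eqref{eq:interlace}, $\prod_{n\ge N}(1+|k|^2/\lambda_n^2)=e^{o(|k|)}$. So $F(k^2)$ has exponential
type at most $\beta$, and it is bounded for real $k$ by \eqref{eq:Fbound}. By \eqref{eq:m}, both
properties pass to $m(k^2)$. The Phragm\'en--Lindel\"of principle yields
$|m(k^2)|\le Ce^{\beta|\Im k|}$. Since $|\Im\sqrt{\zeta\cdot\zeta}|\le|\Im\zeta|$, the
Paley--Wiener--Schwartz theorem shows that $m(|\xi|^2)$ has range $\beta$.
\end{proof}

\subsection{The reachable doses}

\begin{theorem}[M\"untz--Sz\'asz theorem for the dose]\label{thm:main}
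Let Assumption \ref{ass} hold. Then $\cR$ contains the dose of every fluence, and the following
alternative holds.
\begin{enumerate}
\item[(i)] If $\sum_{\ell\ge1}1/\mu_\ell=\infty$, then $\cR=L^2(X)$, and the only invisible source is
zero.
\item[(ii)] If $\sum_{\ell\ge1}1/\mu_\ell<\infty$, then
\begin{equation}\label{eq:span}
  \cR=\overline{\operatorname{span}}\,
  \{e^{i\zeta\cdot x}:\zeta\in\C^3,\ \zeta\cdot\zeta=-\lambda_n^2\text{ for some }n\ge0\}.
\end{equation}
Every $\rho\in\cR$ is real analytic in $X$. More precisely, for $0<\delta\le1$ there is
$C=C(\delta,\cL)$ such that, for all multi-indices $\gamma$,
\begin{equation}\label{eq:cauchy}
  |\partial^\gamma\rho(x)|\le C^{|\gamma|+1}|\gamma|!\,\|\rho\|
  \qquad\text{if }x\in X,\ \dist(x,\partial X)>\delta .
\end{equation}
Every ball in $X$ supports an infinite-dimensional space of smooth invisible sources.
\end{enumerate}
\end{theorem}

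\begin{proof}
A closed subspace of $L^2(X)$ is determined by its annihilator. The first assertion, (i) and
\eqref{eq:span} therefore follow from Proposition \ref{prop:dual}.

To prove \eqref{eq:cauchy}, fix $N$ with $\sum_{n\ge N}4/\lambda_n\le\delta/2$. Fix also
$s_*\in(0,1)$ at which neither product in \eqref{eq:F} vanishes. Given an integer $j\ge0$, apply Lemma
\ref{lem:filter} with $q=j+2N+2$ and $r=\delta/(2q)$. Then $\beta\le\delta$. Also
$\sinc^q(r\sqrt{s_*})\ge1-qr^2/6\ge1/2$, so $|F(s_*)|$ is bounded below independently of $j$. By
\eqref{eq:Fbound} and \eqref{eq:m},
\[
  |m(k^2)|\le C\quad(0\le k\le1),\qquad k^j|m(k^2)|\le Cr^{-q}k^{-2}\quad(k\ge1),
\]
with $C$ independent of $j$. The kernel $M$ of $m(|\xi|^2)$ thus belongs to $H^j(\R^3)$, and for
$|\gamma|=j$,
\[
  \|\partial^\gamma M\|\le C(2q/\delta)^q\le C^{j+1}j!.
\]

For $\zeta\in V$ we have $M*e^{i\zeta\cdot x}=e^{i\zeta\cdot x}$. By \eqref{eq:span}, every
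$\rho\in\cR$ satisfies $\rho=M*\rho$ at points of $X$ more than $\delta$ from $\partial X$. Now
\eqref{eq:cauchy} follows from the Cauchy--Schwarz inequality.

Finally, take $j=0$ and $\eta\in C_c^\infty(\R^3)$. The smooth function $\eta-M*\eta$ is supported
within distance $\delta$ of $\supp\eta$, and its transform vanishes on $V$. If $\delta$ and
$\supp\eta$ are small, it is an invisible source in a prescribed ball. The map
$\eta\mapsto\eta-M*\eta$ is injective because $m\not\equiv1$.
\end{proof}

\begin{corollary}[Vanishing regularisation]\label{cor:alpha}
Let $u_\alpha$ be regular fluences with $E_\alpha(u_\alpha)-\inf E_\alpha\to0$ as $\alpha\to0$. Then
$\dose{u_\alpha}$ converges in $L^2(X)$ to the orthogonal projection of $\cD$ onto $\cR$. In
particular, the doses converge to the target for every $\cD$ if and only if
$\sum_{\ell\ge1}1/\mu_\ell=\infty$.
\end{corollary}

\begin{proof}
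Comparison with each fixed regular fluence gives
$\limsup E_\alpha(u_\alpha)\le\frac12\dist(\cD,\cR)^2$. If $\rho$ denotes the projection, then
$\|\dose{u_\alpha}-\rho\|^2\le2E_\alpha(u_\alpha)-\dist(\cD,\cR)^2$ by Pythagoras' theorem.
\end{proof}

\begin{remark}[Heterogeneous media]
Suppose that the collision operator depends on $x$, but equals a fixed summable $\cL$ on one ball
$B\subset X$. Any $L^2$ solution restricts to a fluence on $B$. Theorem \ref{thm:main}, applied on $B$,
shows that every $L^2$ limit of doses is analytic there. Density therefore fails in every Fokker--Planck
medium that is constant on the cells of a mesh.
\end{remark}

\section{The resolution limit}\label{sec:resolution}

We now follow the dependence on the strength of the scattering. Fix $p>1$ and $A\ge1$, let
$0<\epsilon\le1$, and consider the growth condition
\begin{equation}\label{eq:growth}
  \epsilon\ell^p\le\mu_\ell\le A(1+\epsilon\ell^p).
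\end{equation}
The critical frequency will be
\[
  \Lambda:=\epsilon^{-1/(p-1)}\ge1 .
\]
Let $T\subset X$ be compact, and put $\delta:=\min\{1,\dist(T,\partial X)/5\}$. In this section
constants may depend on $p$, $A$, $X$ and $T$. They do not depend on $\epsilon$, or otherwise on $\cL$.

\subsection{Unbounded collision operators}

In this subsection \eqref{eq:growth} holds for all $\ell\ge1$, so $\cL$ is summable.

\begin{lemma}[Location of the zeros]\label{lem:location}
For all $n\ge0$ we have $\frac12\epsilon n^p\le\lambda_n\le C(1+\epsilon n^p)$.
\end{lemma}

\begin{proof}
By \eqref{eq:growth},
\[
  \frac1{2A(1+\epsilon(\ell+1)^p)}\le b_\ell\le\frac1{\epsilon\ell^p}.
\]
The closed span of $\{e_\ell:\ell\ge n\}$ has codimension $n-1$, and on it the Rayleigh quotient of $J$
is at most $2/(\epsilon n^p)$. The vectors $e_{3j-2}+e_{3j-1}$, $1\le j\le n$, are orthogonal both for
the inner product and for the quadratic form of $J$. Their Rayleigh quotients are $b_{3j-2}$. The
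min--max principle gives
\[
  \frac1{2A(1+\epsilon(3n)^p)}\le\tau_n\le\frac2{\epsilon n^p},
\]
and we conclude by \eqref{eq:interlace}.
\end{proof}

\begin{lemma}[A high-pass multiplier]\label{lem:highpass}
There are a constant $C_1\ge1$ and an entire function $H$, real on $\R$, such that $H(|\xi|^2)$ has
range $\delta$ and
\[
  H(-\lambda_n^2)=0\quad(n\ge0),\qquad |H(k^2)|\le2\quad(k\ge0),\qquad
  H(k^2)\ge\tfrac12\quad(k\ge C_1\Lambda).
\]
\end{lemma}

\begin{proof}
For a constant $C_0\ge1$, let $N=\lceil C_0\Lambda\rceil$ and $K=\epsilon N^p=N(N/\Lambda)^{p-1}$.
Thus $C_0^{p-1}N\le K\le(2C_0)^p\Lambda$. Lemma \ref{lem:location} gives
\[
  \lambda_n\le CK\quad(n<N),\qquad \lambda_n\ge\tfrac12K(n/N)^p\quad(n\ge N).
\]
Take $q=4N$ and $r=1/K$ in \eqref{eq:F}. Then $\beta\le C_pN/K\le C_pC_0^{1-p}$, and we fix $C_0$ so
that $\beta\le\delta$.

Since $\sinc y\ge e^{-y^2}$ on $[0,1]$, evaluation at $k=K/4$ gives
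\[
  F(K^2/16)\ge e^{-N/4}(K/4)^{2N}\exp\Big(-2\sum_{n\ge N}(N/n)^{2p}\Big)\ge(cK^2)^N .
\]
For $k\ge K$, on the other hand, \eqref{eq:Fbound} gives $|F(k^2)|\le(CK^4/k^2)^N$. Hence there is
$C_1$ such that $|F(k^2)|\le\frac12F(K^2/16)$ for $k\ge C_1\Lambda$.

It follows that $|F|$ attains its maximum over $[0,\infty)$ at some $s_*<(C_1\Lambda)^2$. Apply Lemma
\ref{lem:filter} at this point and set $H=1-m$. The stated bounds follow from \eqref{eq:m}.
\end{proof}

\begin{theorem}[Resolution limit]\label{thm:resolution}
Let Assumption \ref{ass} hold, let \eqref{eq:growth} hold for all $\ell\ge1$, and let
$\cD\in L^2(\R^3)$. For every integer $j\ge1$,
\begin{equation}\label{eq:upper}
  \dist(\cD|_X,\cR)\le C_j\Big\|\min\Big\{1,\frac{1+|\xi|}\Lambda\Big\}^j\,\hat\cD\Big\|.
\end{equation}
If $\cD$ is supported in $T$, then
\begin{equation}\label{eq:lower}
  \dist(\cD,\cR)\ge c\,\|\hat\cD\|_{L^2(|\xi|\ge C_1\Lambda)}.
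\end{equation}
If $T$ is the closure of a Lipschitz domain, then
\begin{equation}\label{eq:tumour}
  c\,\Lambda^{-1/2}\le\dist(\mathbf 1_T,\cR)\le C\Lambda^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The lower bound.} Let $\phi=H(-\Delta)^2\cD$. This function is supported in $X$ and $\hat\phi=0$
on $V$, so it annihilates $\cR$. For $\rho\in\cR$,
\[
  \|H(-\Delta)\cD\|^2=\int_X(\cD-\rho)\phi\le2\|\cD-\rho\|\,\|H(-\Delta)\cD\|.
\]
Lemma \ref{lem:highpass} and Plancherel's theorem give \eqref{eq:lower}.

\emph{The upper bound.} Translate so that $X\subset\{x_1>0\}$, and let $\phi\in L^2(X)$ annihilate
$\cR$. Write $\xi=(\xi_1,\xi')$. For fixed $\xi'\in\R^2$, the function $f(t):=\hat\phi(-it,\xi')$ is a
Laplace transform, and it lies in the Hardy space $H^2$ of the half-plane $\Re t>0$. By Proposition
\ref{prop:dual} it vanishes at $\kappa_n:=(\lambda_n^2+|\xi'|^2)^{1/2}$. Division by the Blaschke
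product $B(t):=\prod_{n\ge1}(\kappa_n-t)/(\kappa_n+t)$ preserves its Hardy norm, so
\begin{equation}\label{eq:hardy}
  \int_\R\Big|\frac{f(1+i\xi_1)}{B(1+i\xi_1)}\Big|^2d\xi_1\le\int_\R|\hat\phi(\xi)|^2\,d\xi_1 .
\end{equation}

Put $R=1+|\xi|$. If $\lambda_n\ge R$, then $(\kappa_n+1)^2+\xi_1^2\le5\kappa_n^2$ and
$\kappa_n\le\sqrt2\lambda_n$. Therefore
\[
  |B(1+i\xi_1)|^2=\prod_{n\ge1}\Big(1-\frac{4\kappa_n}{(\kappa_n+1)^2+\xi_1^2}\Big)
  \le\exp\Big(-\frac12\sum_{\lambda_n\ge R}\frac1{\lambda_n}\Big).
\]
By Lemma \ref{lem:location}, every $n\ge(2R/\epsilon)^{1/p}$ satisfies $R\le\lambda_n\le C\epsilon n^p$.
The last sum is thus at least $c\,\epsilon^{-1}(R/\epsilon)^{(1-p)/p}=c(\Lambda/R)^{1-1/p}$. In
particular,
\[
  |B(1+i\xi_1)|\le C_jw(\xi),\qquad w(\xi):=\min\{1,(1+|\xi|)/\Lambda\}^j .
\]
Now $f(1+i\xi_1)$ is the Fourier transform of $\phi_1:=e^{-x_1}\phi$. Integrating \eqref{eq:hardy} in
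$\xi'$ gives $\|\hat\phi_1/w\|\le C_j\|\phi\|$.

Choose $\eta\in C_c^\infty(\R^3)$ equal to $e^{x_1}$ on $X$. Then
\[
  \Big|\int\cD\phi\Big|=\Big|\int(\eta\cD)\phi_1\Big|
  \le C_j\|w\,\widehat{\eta\cD}\|\,\|\phi\|\le C_j\|w\hat\cD\|\,\|\phi\|.
\]
The last step is Young's convolution inequality, with $w(\xi)\le(1+|\xi-\tilde\xi|)^jw(\tilde\xi)$.
Taking the supremum over $\phi$ proves \eqref{eq:upper}.

\emph{The indicator.} For Lipschitz $T$ we have
$c\min\{1,|y|\}\le\|\mathbf 1_T(\cdot+y)-\mathbf 1_T\|^2\le C|y|$. Define
$I(K):=\int_{|\xi|\ge K}|\hat{\mathbf 1}_T|^2d\xi$. When $|\xi|\ge K$, the average of
$|e^{iy\cdot\xi}-1|^2$ over the sphere $|y|=2/K$ is at least one. Hence $I(K)\le C/K$, and dyadic
summation gives $\int_{|\xi|\le K}|\xi|^2|\hat{\mathbf 1}_T|^2\le CK$.

For $|y|\le1$, Plancherel's theorem now yields $c|y|\le CK|y|^2+4I(K)$. Taking $|y|$ to be a small
multiple of $1/K$, we obtain
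\begin{equation}\label{eq:tail}
  c/K\le I(K)\le C/K\qquad(K\ge1).
\end{equation}
These estimates, inserted in \eqref{eq:lower} and in \eqref{eq:upper} with $j=1$, give
\eqref{eq:tumour}.
\end{proof}

\subsection{Forward-peaked collision operators}

The eigenvalues of a bounded Boltzmann operator can satisfy \eqref{eq:growth} only up to a finite
degree. Its doses are dense by Theorem \ref{thm:main}, but the lower bound survives with an
exponentially small remainder.

\begin{theorem}[Persistence of the resolution limit]\label{thm:robust}
There is a constant $C_2$ with the following property. Let Assumption \ref{ass} hold, and let
\eqref{eq:growth} hold for $1\le\ell\le\ell_*$, where $\ell_*\ge C_2\Lambda$ is an integer. Then every
fluence $u$ and every $\cD\in L^2(X)$ supported in $T$ satisfy
\[
  \|\dose u-\cD\|+e^{-\ell_*}\|u\|\ge c\,\|\hat\cD\|_{L^2(C_1\Lambda\le|\xi|\le\ell_*)},
\]
with constants independent of $\ell_*$.
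\end{theorem}

\begin{proof}
Let $\tilde\cL$ have eigenvalues $\mu_\ell$ for $\ell\le\ell_*$ and $\epsilon\ell^p$ for
$\ell>\ell_*$. It satisfies Assumption \ref{ass}, and \eqref{eq:growth} for all $\ell\ge1$. In this
proof $H$, $V$, $\psi_\ell$ and $z_\phi$ refer to $\tilde\cL$, while $\cK^*$ refers to $\cL$.

We first cut off frequencies far above $\ell_*$. Put $r=\delta/(4\ell_*)$, $t=\sinc^2(rk)$ and
\[
  \Theta(k):=\sum_{j=\ell_*}^{2\ell_*}\binom{2\ell_*}{j}t^j(1-t)^{2\ell_*-j}.
\]
The multiplier $\sinc(r|\xi|)$ is the spherical mean of radius $r$, so $\Theta(|\xi|)$ has range
$\delta$. Since $\Theta$ is a binomial tail probability, we have
$0\le\Theta\le\min\{1,(4t)^{\ell_*}\}$, and $\Theta\ge1/2$ when $t\ge1/2$. Consequently
\begin{equation}\label{eq:Theta}
  \Theta(k)\ge\tfrac12\quad(0\le k\le\ell_*),\qquad
  k^j\Theta(k)\le(8\ell_*/\delta)^j\quad(k\ge0,\ 0\le j\le2\ell_*).
\end{equation}

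Let $S$ be the operator with multiplier $H(|\xi|^2)\Theta(|\xi|)$, and put $\phi=S^2\cD$. Then $\phi$
is supported in $X$ and $\hat\phi=0$ on $V$. By Lemma \ref{lem:sufficient}, $z_\phi$ vanishes outside
$\bar X$. So does its projection $z$ onto degrees $\ell\le\ell_*$. The operators $\cL$ and $\tilde\cL$
agree on these degrees, so \eqref{eq:rec} gives $\cK^*z=\phi+f$, where
\[
  \|\hat f(\xi)\|_{L^2(\Sp)}\le k\big(|\psi_{\ell_*}|+|\psi_{\ell_*+1}|\big)|\hat\phi(\xi)|,
  \qquad k=|\xi| .
\]
For $\ell\in\{\ell_*,\ell_*+1\}$, combine \eqref{eq:decay} and \eqref{eq:Theta} with
$\ell!\ge(\ell/e)^{\ell-1}$ to obtain
\[
  k|\psi_\ell|\,\Theta(k)
  \le\sqrt3\,\Big(\frac{8e^p\ell_*}{\delta\epsilon\ell^p}\Big)^{\ell-1}
  \le\sqrt3\,\Big(\frac{8e^p}{\delta\,C_2^{p-1}}\Big)^{\ell-1}.
\]
For $C_2\ge2$ large enough, this yields $\|f\|\le e^{-\ell_*}\|S\cD\|$.

Lemma \ref{lem:green} gives $\int\dose u\phi=-\iint uf$. Therefore
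\[
  \|S\cD\|^2=\int(\cD-\dose u)\phi-\iint uf
  \le\big(2\|\cD-\dose u\|+e^{-\ell_*}\|u\|\big)\|S\cD\|.
\]
The multiplier of $S$ is at least $1/4$ for $C_1\Lambda\le|\xi|\le\ell_*$, which completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In these examples $0<\epsilon\le1$, the absorption $\sigma\ge0$ is fixed, and $T\subset X$ is the
closure of a Lipschitz domain.

\begin{example}[Boltzmann and Boltzmann--Fokker--Planck scattering]
For an integrable kernel $b\ge0$ with positive integral, let
\[
  \cL_bu:=\sigma u+\int_{\Sp}b(\omega\cdot\omega')\big(u(\omega)-u(\omega')\big)\,d\omega' .
\]
Its eigenvalues are positive for $\ell\ge1$ and have a finite positive limit, so $\cR=L^2(X)$.

The operators $\cL_b-\epsilon\Delta_\omega$ and $\sigma-\epsilon\Delta_\omega$ satisfy
\eqref{eq:growth} with $p=2$. Any amount of angular diffusion therefore makes all doses analytic, and
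\[
  c\,\epsilon^{1/2}\le\dist(\mathbf 1_T,\cR)\le C\epsilon^{1/2}.
\]
Targets in $H^j(\R^3)$ are approximated to order $\epsilon^j$. No nonzero target with compact support
in $X$ belongs to $\cR$.
\end{example}

\begin{example}[Fractional Fokker--Planck scattering]
For $\cL=\sigma+\epsilon(-\Delta_\omega)^s$ with $0<s\le1$, we have
$\mu_\ell=\sigma+\epsilon(\ell(\ell+1))^s$. The doses are dense if and only if $s\le1/2$, and nonzero
invisible sources exist if and only if $s>1/2$. In the latter case $\dist(\mathbf 1_T,\cR)$ has exact
order $\epsilon^{1/(4s-2)}$.
\end{example}

\begin{example}[Dependence on the regularisation parameter]
The operator
\[
  \cL=3\epsilon\ell_*^2\big(1-e^{\Delta_\omega/\ell_*^2}\big)
\]
is a Boltzmann operator with a smooth kernel of angular width about $1/\ell_*$. Its eigenvalues are
increasing and bounded, and $\epsilon\ell^2\le\mu_\ell\le6\epsilon\ell^2$ for $1\le\ell\le\ell_*$. Take
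$\cD=\mathbf 1_T$. By Corollary \ref{cor:alpha}, the error tends to zero with $\alpha$.

Now let $u$ be any regular fluence with $E_\alpha(u)\le E_\alpha(0)$. Then
$\alpha\|g\|_{\Gamma^-}^2\le|T|$, so $\|u\|\le C(\epsilon\alpha)^{-1/2}$ by Lemma \ref{lem:beam}. If
$\epsilon\ell_*$ exceeds a sufficiently large constant, Theorem \ref{thm:robust} and \eqref{eq:tail}
give
\[
  \|\dose u-\mathbf 1_T\|\ge c\,\epsilon^{1/2}\qquad\text{whenever }\alpha\ge e^{-\ell_*}.
\]
Thus the error cannot fall below the Fokker--Planck order until $\alpha$ is exponentially small in the
inverse scattering angle.
\end{example}

\section{Concluding remarks}

For monoenergetic transport in a homogeneous body satisfying Assumption \ref{ass}, one series decides
both the approximate controllability of the dose and uniqueness for isotropic sources. Fokker--Planck
scattering falls on the uncontrollable side. Its error for a sharp target, of order $\epsilon^{1/2}$,
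belongs to the continuous control problem and cannot be removed by weakening the regularisation.

The proofs use translation and rotation invariance, at least on a ball. They do not decide the case of
coefficients that are nowhere locally constant. They also do not cover continuous energy loss, where
the energy of the beam is a further control. For nonnegative beams our lower bounds remain valid, but
we do not obtain matching upper bounds.

\end{document}
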